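# Order Forces Magnitude: The Hierarchy of Attention Scoring Functions under Learned Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

An attentive graph neural network (GNN) ranks the neighbors of each node with a scoring function. Fang et al. (2025) proposed Kolmogorov-Arnold Attention (KAA) and argued that linear, MLP-based and KAA scoring are increasingly expressive. Their argument fixes one input matrix, but a GNN learns its representations and might use them to compensate for a weak scoring function. We prove that it cannot. For every $\delta>0$, a single-layer KAA of constant size produces rankings of $N$ neighbors that require $\Theta(\log N)$ ReLU units at any depth and $N^{1-\delta}$ dot-product dimensions. The lower bounds allow arbitrary real representations, and they allow every neighbor to be misplaced by $\varepsilon N$ positions. The main tool is a theorem showing that a low-rank matrix which respects a few grades of relevance must also control the sizes of its entries. We also determine how well $r$-dimensional dot products imitate the other two families in Maximum Ranking Distance. The worst-case error is of order $N^{3/2}/\sqrt r$ for both.

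## 1 Introduction

Attentive GNNs weight the neighbors of a central node by a learned score. The score may be a dot product, an MLP as in GATv2 (Brody et al., 2022), or a sum of learned splines as in KAA (Fang et al., 2025). Fang et al. compare scoring functions by the rankings they can produce, measured by Maximum Ranking Distance (MRD). They conclude that KAA is stronger than an MLP, which is stronger than a linear map.

Their analysis considers one central node and one circulant input matrix. It also requires the score of each neighbor to equal its rank. In a trained network the inputs to the scoring function are learned, and many different scores give the same ranking.

Two questions therefore remain. Does the hierarchy survive when every model chooses its own representations? And can order information alone give a strong lower bound? The usual tool for such bounds is sign rank, which examines one threshold at a time. It cannot help with our examples, where every threshold between grades has constant sign rank.

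We answer both questions by adding calibration neighbors to a ranking problem. They force any low-dimensional solution to have a small dynamic range. A requirement on order then becomes a requirement on numerical values, to which spectral methods apply.

Our contributions are as follows.

- We characterize, up to a logarithmic factor, the dimension needed to respect the grades of a calibrated table (Theorem 1).
- We prove the hierarchy for arbitrary representations. A constant number of spline edges can cost $\Theta(\log N)$ ReLU units and $N^{1-\delta}$ dot-product dimensions (Theorem 2). Dimension $N$ suffices for all rankings, so the last exponent is essentially the largest possible.
- We find the exact rate at which dot products imitate shallow scoring functions in MRD (Theorem 3). This rate does not distinguish MLPs from KAA, whereas the largest displacement of a neighbor does.

## 2 Related Work

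### 2.1 Attentive Graph Neural Networks

GAT (Veličković et al., 2018) orders the neighbors in the same way for all central nodes. Brody et al. (2022) identified this limitation and introduced GATv2. KAA uses the spline layers of Liu et al. (2024). The comparisons of Brody et al. and Fang et al. take the representations as given. Recent rank bounds for attention concern nonnegative kernels (Opazo, 2026) or the numerical attention matrix (Sui et al., 2026).

### 2.2 Rankings and Matrix Rank

Weller et al. (2025) relate embedding dimension to sign rank when relevance has two grades. Rozonoyer et al. (2026) show that dot products need linear dimension to produce arbitrary rankings.

The closest earlier result is that reproducing the cyclic Condorcet profile *exactly* needs linear dimension (Bogomolnaia and Laslier, 2007). A constant-size ReLU network generates that profile. This separation is fragile, however. By our Proposition 2, polylogarithmic dimension suffices once displacements of $\varepsilon N$ are tolerated.

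We use several existing ideas. Hatami, Hosseini and Lovett (2020) showed that low-dimensional halfspaces can have polynomially small discrepancy, and Lemma 1 is a higher-order bound of that kind. Rank bounds for perturbed identity matrices are discussed by Alon (2009). Proposition 2 combines the recursion of Bentley (1980) with factorization norms (Lee and Shraibman, 2009; Matoušek et al., 2020). The upper bound in Theorem 3 follows the observation of Alman and Williams (2017) that threshold gates agree with low-rank matrices on most inputs.

## 3 Preliminary

**Representations.** We consider $N$ central nodes, called *queries*, each adjacent to the same $N$ neighbors, called *keys*. Their representations $h_q,h_k$ are arbitrary real vectors. Our lower bounds thus hold whatever network computes them.

**Scoring Functions.** We compare three families.

- $\mathrm{DP}_r$ consists of the scores $\langle h_q,h_k\rangle$ in dimension $r$.
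- $\mathrm{MLP}_S$ consists of ReLU networks on $[h_q\Vert h_k]$ with $S$ hidden units in total and a linear output. Depth, weights, biases, skip connections and input dimension are unrestricted. This includes GATv2.
- A single-layer KAA with $S$ *edges* computes $\sum_{i=1}^S\phi_i(|h_{q,i}-h_{k,i}|)$, where each $\phi_i$ is piecewise polynomial with finitely many knots. This is the KAA-GLCN score of Fang et al.

**Matrix Ranks.** For a sign matrix $A$ and $\Lambda\ge1$, let $\operatorname{rank}_\Lambda(A)$ be the least rank of a real matrix $\tilde A$ with $1\le A_{ij}\tilde A_{ij}\le\Lambda$ for all $i,j$.

For a table $G$ of integer grades, the *ordinal rank* $\operatorname{orank}(G)$ is the least rank of a real matrix $R$ such that
$$G(q,k)<G(q,k')\ \Longrightarrow\ R(q,k)<R(q,k').$$

We write $[n]=\{1,\dots,n\}$, and $c,C$ denote positive constants that may change between uses.

## 4 Methodology

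### 4.1 Calibrated Tables

Let $A$ be a sign matrix with row set $Q$, column set $Y$ and $n=|Q|\ge2$. Fix $b\ge1$. The *calibrated table* $A^{[b]}$ has $b$ copies of each column of $A$, and two calibration columns for each row:
$$A^{[b]}\big(q,(j,w)\big)=j\,A(q,w),\qquad A^{[b]}\big(q,(\pm,q')\big)=\pm(b+1)\,\mathbf 1[q=q'].\tag{1}$$
Here $j\in[b]$, $w\in Y$ and $q'\in Q$. The table has at most $2b+3$ grades.

**Theorem 1 (Order Forces Magnitude).** *Let $F_b(A)=\inf_{\Lambda\ge1}\big(\operatorname{rank}_\Lambda(A)+\Lambda^{2b}\big)$. There are constants depending only on $b$ such that, for every $A$,*
$$c_b\,F_b(A)\le\operatorname{orank}(A^{[b]})\le C_b\,F_b(A)\log n.$$

The calibration columns limit the dynamic range of most rows of a rank-$r$ solution to about $\sqrt r$. The $b$ copies of $A$ must share this range, so one copy receives only about $r^{1/(2b)}$ of it. The proof is in Appendix A.1.

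**Building the Hard Instance.** Fix an even $d\ge2$. For an integer $M$, put $U=dM^2$ and
$$Q=[M]^d\times[U],\qquad Y=[M]^d\times\{-U,\dots,3U\}.$$
For $q=(x,u)$ and $w=(y,v)$, define
$$\tau(q,w)=2\big(\langle x,y\rangle+u-v\big)+1,\qquad A_M=\operatorname{sign}\tau .$$
Each $\tau(q,w)$ is odd and has absolute value at most $7U$.

**Lemma 1.** *For all $\Lambda\ge1$, $\operatorname{rank}_\Lambda(A_M)\ge c_d\,(M/\Lambda)^d$.*

The proof is in Appendix A.2.

Given a large $N$, take the largest $M$ for which $A_M^{[b]}$ has at most $N/2$ columns. Then $M^{d+2}=\Theta(N)$. Use the columns as keys. Use the rows as queries, repeating some to obtain $N$ in total. With $H=28U$, assign the scores
$$s\big(q,(j,w)\big)=H^{\,j-1-b}\,\tau(q,w),\qquad s\big(q,(\pm,q')\big)=\pm\mathbf 1[q=q'].\tag{2}$$

Divide the remaining keys as evenly as possible into $2b+2$ *buffers*, with constant scores $\pm\frac12H^{j-b}$ for $0\le j\le b$. Finally, number all keys and add $kH^{-b}/(8N)$ to the score of key $k$. This breaks every tie and preserves every strict inequality. We call the resulting rankings $\Pi_{d,b,N}$.

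### 4.2 Comparison of Expressive Power

#### 4.2.1 Limitation of a Single Query

With one query and free representations, each of the three families can rank perfectly, because a key can store its own rank. Differences appear only when the same key representations must serve many queries. We therefore compare whole collections of rankings.

#### 4.2.2 Measuring Imitation

**Definition 1 (Profile).** A profile $\Pi=(\pi_q)_q$ specifies a ranking of the keys for each query. We write $\pi_q^{-1}(k)$ for the position of key $k$. A scoring function *generates* $\Pi$ if, for some representations, its scores have no ties within a query and induce these rankings.

**Definition 2 (Ranking Distances).** For $p\in\{2,\infty\}$, let $\mathrm{RD}_p(\sigma,\pi)=\|\sigma^{-1}-\pi^{-1}\|_p$.

Thus $\mathrm{RD}_2$ is the distance used by Fang et al., and $\mathrm{RD}_\infty\le\mathrm{RD}_2$ is the largest displacement of a key. If $\mathrm{RD}_\infty>\varepsilon N$, then two keys more than $\varepsilon N$ positions apart have been put in the wrong order.

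**Definition 3 (Imitation Error).** For a family $\mathcal S$ and a scoring function $\Psi$, let
$$\mathrm{Err}_p(\mathcal S,\Pi)=\min_{\Sigma}\max_q\mathrm{RD}_p(\sigma_q,\pi_q),\qquad \mathrm{MRD}_p(\mathcal S,\Psi)=\max_\Pi\mathrm{Err}_p(\mathcal S,\Pi).$$
Here $\Sigma=(\sigma_q)_q$ ranges over the profiles generated by members of $\mathcal S$, and $\Pi$ ranges over those generated by $\Psi$.

#### 4.2.3 Theoretical Comparison

**Dot-Product Attention.** Theorem 1 and Lemma 1 give the following bound, proved in Appendix A.3.

**Proposition 1.** *Let $\varepsilon_b=1/(10b+10)$ and $\gamma=\frac{d}{d+2}\cdot\frac{2b}{2b+d}$. For large $N$,*
$$\mathrm{Err}_\infty(\mathrm{DP}_r,\Pi_{d,b,N})\le\varepsilon_bN\quad\Longrightarrow\quad r\ge c_{d,b}\,N^{\gamma}.$$

Sign rank does not detect this difficulty. Number the rows of $A_M$ by $\iota(q)$. After thresholding $A_M^{[b]}$ at any grade, each column is the sign of a linear function of $(x,u,1,\iota,\iota^2)$. Every such threshold therefore has sign rank at most $d+4$.

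**MLP-Based Attention.** A ReLU network of constant size is much easier to imitate, whatever its depth. The proof is in Appendix A.4.

**Proposition 2.** *Let $L=\lceil\log_2 2N\rceil$ and $0<\varepsilon<1$. Every profile $\Pi$ generated by $\mathrm{MLP}_S$ satisfies $\mathrm{Err}_\infty(\mathrm{DP}_r,\Pi)\le\varepsilon N$ for some*
$$r\le C\varepsilon^{-2}\,4^S\binom{L+S+1}{S+1}^2L.$$

**Kolmogorov-Arnold Attention.** Let $\theta(z)=\max(0,1-z)$. Define a KAA with $d+5$ edges by
$$\Psi_d(z)=-\frac12\sum_{i=1}^{d+2}z_i^2+z_{d+3}+\theta(z_{d+4})-\theta(z_{d+5}),\qquad z=|h_q-h_k|.$$
It depends on neither $N$ nor $b$.

**Proposition 3.** *The profile $\Pi_{d,b,N}$ is generated by $\Psi_d$. It is also generated by a ReLU network with one hidden layer of $O_d(\log N)$ units. Moreover, KAA generates every profile of $\mathrm{DP}_r$ with $r+1$ edges, and every profile of a one-hidden-layer network in $\mathrm{MLP}_S$ with $S+1$ edges.*

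The proof is in Appendix A.5. Together these propositions give the hierarchy.

**Theorem 2 (Hierarchy of Scoring Functions).** *For every $\delta>0$ there are a fixed single-layer KAA and constants $\varepsilon,c,C>0$ with the following property. For every large $N$, this KAA generates a profile $\Pi$ such that:*

1. *$\mathrm{Err}_\infty(\mathrm{DP}_r,\Pi)>\varepsilon N$ whenever $r\le N^{1-\delta}$;*
2. *$\mathrm{Err}_\infty(\mathrm{MLP}_S,\Pi)>\varepsilon N$ whenever $S\le c\log N$;*
3. *a network with one hidden layer of at most $C\log N$ ReLU units generates $\Pi$ exactly.*

*Proof.* Choose $d$ and then $b$ so that $\gamma>1-\delta$. Take $\Pi=\Pi_{d,b,N}$ and $\varepsilon=\varepsilon_b/2$. Parts 1 and 3 follow from Propositions 1 and 3.

Suppose that a network with $S$ units has error at most $\varepsilon N$. Apply Proposition 2 to its profile. The resulting dot product is within $\varepsilon_bN$ of $\Pi$, so its dimension is at least $cN^\gamma$.

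If $S+1\le\eta L$ with $\eta<1/2$, the bound in Proposition 2 is at most $C\varepsilon^{-2}N^{O(\eta\log(1/\eta))}L$. For a sufficiently small constant $\eta$, this is a contradiction. ∎

For example, $d=2$ and $b=1$ give a KAA with seven edges. Dot products need dimension $\Omega(N^{1/4})$ to imitate it with displacement at most $N/20$.

We now return to the distance $\mathrm{RD}_2$. Here the two nonlinear families behave alike.

**Theorem 3 (Exact Rate in MRD).**

1. *Let $\Psi$ be a single-layer KAA with $S$ edges or a one-hidden-layer network with $S$ units. Suppose that its univariate functions have degree at most $\kappa$ and at most $G$ knots, where $G\ge1$. For $1\le r\le N$,*
$$\mathrm{MRD}_2(\mathrm{DP}_r,\Psi)\le CS\sqrt{(\kappa+1)G}\;\frac{N^{3/2}}{\sqrt r}.$$
2. *There are a KAA with three piecewise linear edges and a one-hidden-layer network with seven ReLU units, each of which satisfies*
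$$\mathrm{MRD}_2(\mathrm{DP}_r,\Psi)\ge c\,\frac{N^{3/2}}{\sqrt r}$$
*for all large $N$ and all $1\le r\le\sqrt N$.*

The proof is in Appendix A.6. A dot product of constant dimension can thus place most keys nearly correctly. By Theorem 2, it may need almost linear dimension to do so for all keys.

## 5 Consequences for Existing Models

The table places the scoring functions studied by Fang et al. in the hierarchy. The last column gives the worst-case dot-product dimension needed to imitate a head of fixed size with displacement at most $\varepsilon N$.

| Scoring function | Family | Dimension |
|---|---|---|
| GAT, single-layer KAA-GAT | one common ranking | $1$ |
| GT, SAN, CFGAT and their KAA versions | dot product | $O(1)$ |
| GATv2, GLCN | ReLU network | at most $(\log N)^{O(1)}$ |
| single-layer KAA-GLCN | sum of splines | can exceed $N^{1-\delta}$ |

The placement of the splines matters. Applied separately to queries or keys, they only change the representations. Applied to the difference of the two, they can produce rankings beyond both other families at constant size.

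The score (2) is a dot product of dimension $d+2$ plus a matrix with two nonzero entries in each row. Our lower bound therefore also concerns additive attention biases, as used by Ying et al. (2021). Even such a sparse bias cannot in general be absorbed into low-dimensional queries and keys.

## 6 Conclusion and Outlook

The hierarchy proposed by Fang et al. holds when representations are free and only coarse rankings must be preserved. The proof rests on Theorem 1, which converts ordinal constraints into bounds on dynamic range.

Our results concern a single head and worst-case profiles, and they make no claim about training. The logarithmic cost for ReLU networks is tight for our instance, whose representations have $O(\log N)$ bits. We do not know whether a fixed KAA with representations of unbounded precision can force more than $O(\log N)$ ReLU units.

## A Extra Materials for Section 4

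We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Cauchy–Schwarz applied to singular values gives
$$|\langle B,R\rangle|\le\|B\|\sqrt{\operatorname{rank}R}\,\|R\|_F .\tag{3}$$
Taking $B=I$, an $m\times m$ matrix $R$ with unit diagonal satisfies
$$m^2\le\operatorname{rank}(R)\,\|R\|_F^2.\tag{4}$$
In dot-product constructions, a small generic perturbation of the vectors removes ties and preserves strict inequalities. We do this without further comment.

### A.1 Details for Calibrated Tables

*Proof of Theorem 1.* **Lower bound.** Let $R$ have rank $r$ and respect the grades of $A^{[b]}$. Necessarily $r\ge1$.

For each row $q$, choose nested intervals $J_0\subset\cdots\subset J_b$ of positive length with three properties:

- entries with grade in $[-j,j]$ lie in $J_j$;
- entries with grade above $j$ lie strictly to its right;
- entries with grade below $-j$ lie strictly to its left.

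Such intervals exist because the order constraints are strict and every row contains grade $0$.

Call a row *steep* if $|J_b|>\sqrt{2r}\,|J_0|$. Let $m$ be the number of steep rows. On pairs of steep rows, define
$$E(q,q')=R\big(q,(+,q')\big)-R\big(q,(-,q')\big).$$
This matrix has rank at most $r$. In row $q$, the diagonal entry exceeds $|J_b|$, and every other entry has absolute value at most $|J_0|$. Divide each row by its diagonal entry and apply (4):
$$m^2\le r\Big(m+\frac{m^2}{2r}\Big).$$
Hence $m\le2r$.

Put $\lambda=(2r)^{1/(2b)}$. Every row that is not steep has an index $j\in[b]$ with $|J_j|\le\lambda|J_{j-1}|$. Choose one such index, let $t$ be the midpoint of $J_{j-1}$, and set
$$\tilde A(q,w)=\frac{2\big(R(q,(j,w))-t\big)}{|J_{j-1}|}.$$
The entry $R(q,(j,w))$ lies in $J_j\setminus J_{j-1}$, on the side given by $A(q,w)$. Therefore $1\le A(q,w)\tilde A(q,w)\le2\lambda$.

The rows that chose the same $j$ form a matrix of rank at most $r+1$. On steep rows, set $\tilde A=A$. Then
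$$\operatorname{rank}_{2\lambda}(A)\le b(r+1)+2r.$$
Since $(2\lambda)^{2b}=2\cdot4^br$, we obtain $F_b(A)\le(2b+2+2\cdot4^b)\,r$.

**Upper bound.** Fix $\Lambda\ge1$ and a matrix $\tilde A$ attaining $\operatorname{rank}_\Lambda(A)$. Put $\eta=(2\Lambda)^{-b}$.

There is an $n\times n$ matrix $Z$ of rank $O(\eta^{-2}\log n)$ with unit diagonal and all other entries at most $\eta/2$ in absolute value. By Hoeffding's inequality, the Gram matrix of normalized random sign vectors has this property with positive probability. Define
$$R\big(q,(j,w)\big)=(2\Lambda)^{j-1}\tilde A(q,w),\qquad R\big(q,(\pm,q')\big)=\pm Z(q,q')/\eta.$$

Entries of grade $0$ have absolute value at most $1/2$. For $j\in[b]$, entries of grade $\pm j$ have the correct sign and absolute value in $[(2\Lambda)^{j-1},(2\Lambda)^j/2]$. Entries of grade $\pm(b+1)$ equal $\pm(2\Lambda)^b$. Thus $R$ respects the grades, and its rank is at most $\operatorname{rank}_\Lambda(A)+C4^b\Lambda^{2b}\log n$. ∎

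### A.2 Details for the Halfspace Matrix

Write $e(t)=e^{2\pi it}$. We use the large sieve inequality (Montgomery and Vaughan, 1973). If the real numbers $\alpha_i$ are pairwise at distance at least $\xi$ modulo $1$, then the matrix $(e(\alpha_iy))_{i,\,y\in[M]}$ has squared operator norm at most $M+\xi^{-1}$.

*Proof of Lemma 1.* Put $D=d/2$. All constants in this proof depend only on $d$. We construct a matrix of small operator norm that correlates with every admissible approximation of $A_M$.

**A measure with vanishing moments.** Let $\ell_0,\dots,\ell_{D-1}$ be the Lagrange polynomials for the nodes $0,\dots,D-1$. For an integer $K\ge1$, put
$$a_j=\ell_j(1/K)-\ell_j(-1/K).$$
There is $C_0\ge1$ such that $\sum_j|a_j|\le C_0/K$. Choose $K=\lceil C_0\Lambda\rceil$, so that $\sum_j|a_j|\le1/\Lambda$. We may assume $M\ge\max(K,D)$, since otherwise the lemma is trivial for small $c_d$.

The signed measure
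$$\nu=\delta_1-\delta_{-1}-\sum_ja_j\delta_{jK}$$
annihilates polynomials of degree less than $D$. Its total variation is at most $3$, and its $D$-th absolute moment is at most $CK^{D-1}$. Taylor's theorem gives
$$|\hat\nu(\beta)|\le\min\big(3,\ CK^{D-1}|\beta|^D\big).$$

Let $\mu$ be the law of a sum of $D$ independent uniform variables on $\{0,\dots,\lfloor M/D\rfloor-1\}$. It is supported in $[0,M-1]$. Also, $|\hat\mu(\alpha)|\le C(M|\alpha|)^{-D}$ for $0<|\alpha|\le1/2$.

Dilate $\nu$ by $M$ and convolve with $\mu$. The result is a function $\varphi$ on $\mathbb Z$, supported in $[-U,U]$. Writing $\omega=M|\alpha|$, we have
$$|\hat\varphi(\alpha)|\le CK^{D-1}\min(\omega,\omega^{-1})^D.\tag{5}$$
Define
$$B\big((x,u),(y,v)\big)=\varphi\big(\langle x,y\rangle+u-v\big).$$

**Operator norm.** Let $E_\alpha=(e(\alpha xy))_{x,y\in[M]}$, where $0<|\alpha|\le1/2$. Split its rows into at most $1+2\omega$ runs, each containing at most $\lfloor1/|\alpha|\rfloor$ consecutive integers. Within a run, the numbers $\alpha x$ are $|\alpha|$-separated modulo $1$. The large sieve gives
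$$\|E_\alpha\|^2\le(1+2\omega)\big(M+|\alpha|^{-1}\big)\le6M\max(\omega,\omega^{-1}).\tag{6}$$

Letting $u$ and $v$ range over all of $\mathbb Z$ can only increase the norm of $B$. The Fourier transform in this variable turns the extended operator into multiplication by $\hat\varphi(\alpha)E_\alpha^{\otimes d}$. By (5) and (6),
$$\|B\|\le CK^{D-1}M^D.\tag{7}$$

**Correlation.** Suppose that $1\le A_M\tilde A\le\Lambda$ entrywise, and let $r=\operatorname{rank}\tilde A$. Fix $x,u,y$. As $v$ ranges over $\{-U,\dots,3U\}$, the integer $t=\langle x,y\rangle+u-v$ covers the support of $\varphi$.

Consider the sum over $v$ of $\varphi(t)\tilde A$. The part $\delta_M*\mu$ is supported on $t>0$ and contributes at least $1$. The part $-\delta_{-M}*\mu$ is supported on $t\le-1$ and also contributes at least $1$. The remaining parts contribute at least $-\Lambda\sum_j|a_j|\ge-1$. Therefore
$$\langle B,\tilde A\rangle\ge M^{2d}U.$$

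On the other hand, $\|\tilde A\|_F\le\sqrt5\,\Lambda M^dU$. Combining these bounds with (3) and (7),
$$\sqrt r\ \ge\ \frac{c\,M^{D}}{K^{D-1}\Lambda}\ \ge\ c'\,(M/\Lambda)^D.\qquad∎$$

### A.3 Details for Dot-Product Attention

*Proof of Proposition 1.* Before ties are broken, a key of grade $0$ has score $0$. For $j\in[b]$, a key of grade $\pm j$ has the corresponding sign and absolute score in $[H^{j-1-b},H^{j-b}/4]$. Keys of grade $\pm(b+1)$ have score $\pm1$. Thus a whole buffer lies between any two keys of different grades.

Each buffer contains at least $\lfloor N/(4b+4)\rfloor$ keys, which exceeds $2\varepsilon_bN$ for large $N$. Displacements of at most $\varepsilon_bN$ therefore preserve the order of the grades. It follows that $r\ge\operatorname{orank}(A_M^{[b]})$. By Theorem 1 and Lemma 1,
$$r\ge c\inf_{\Lambda\ge1}\Big((M/\Lambda)^d+\Lambda^{2b}\Big)\ge c\,M^{2bd/(2b+d)}.$$
For the last inequality, compare $\Lambda$ with $M^{d/(2b+d)}$. The claim follows from $M^{d+2}=\Theta(N)$. ∎

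### A.4 Details for MLP-Based Attention

The factorization norm $\gamma_2(W)$ is the minimum of $\max_q\|a_q\|_2\max_k\|a'_k\|_2$ over factorizations $W(q,k)=\langle a_q,a'_k\rangle$. On a block-diagonal matrix it equals the maximum over the blocks.

We use the following standard consequence of random projection (see Lee and Shraibman, 2009). If $W$ is $N\times N$, $N\ge2$ and $\gamma_2(W)\le\Gamma$ with $\Gamma\ge1$, then some matrix of rank $O(\Gamma^2\log N)$ is entrywise within $1/3$ of $W$.

*Proof of Proposition 2.* **Conjunctions of comparisons.** Consider the indicator matrix of $m$ simultaneous comparisons $\alpha_i(q)>\beta_i(k)$, with at most $2^L$ queries and keys in total. Since there are finitely many values, a small perturbation lets us include non-strict comparisons and assume that all values are distinct. Let $\Gamma(L,m)$ be the largest $\gamma_2$ norm of such a matrix.

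Sort the queries and keys together by their $m$-th value, and split them into two halves. Pairs within a half form a block-diagonal matrix. A lower query and an upper key always fail the last comparison. An upper query and a lower key always pass it. Hence
$$\Gamma(L,m)\le\Gamma(L-1,m)+\Gamma(L,m-1).$$
The boundary values are at most $1$, so $\Gamma(L,m)\le\binom{L+m}{m}$.

**Thresholds of the network.** Fix one of the $2^S$ activation patterns, and replace each unit by the identity or by zero accordingly. Every pre-activation, and the output, then has the form $\alpha(q)-\beta(k)$. By induction through the network, a pair $(q,k)$ has this pattern exactly when these $S$ pre-activations have the prescribed signs.

Consequently, for any thresholds $t_q$, the matrix $\mathbf 1[s(q,k)>t_q]$ is a sum of $2^S$ conjunctions of $S+1$ comparisons.

**Recovering the ranking.** Cut each ranking into consecutive groups of at most $\lceil\varepsilon N\rceil$ keys, using at most $1/\varepsilon$ cuts. Let $W(q,k)$ count the cuts below key $k$. It is a sum of threshold matrices, so
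$$\gamma_2(W)\le\varepsilon^{-1}2^S\binom{L+S+1}{S+1}.$$
A matrix within $1/3$ of $W$ orders the groups correctly, and so it displaces each key by less than $\varepsilon N$. Random projection gives such a matrix with the stated rank. ∎

### A.5 Details for Kolmogorov-Arnold Attention

*Proof of Proposition 3.* Number the elements of $Q$ by $\iota(q)\in[n]$. Let $\beta_k^\pm=\iota(q')$ if $k=(\pm,q')$, and let $\beta_k^\pm=-1$ otherwise.

For $q=(x,u)$, put $p_q=(x,u,1)$. For $k=(j,(y,v))$, put
$$p'_k=H^{j-1-b}(2y,\ 2,\ 1-2v).$$
For all other keys, start with $p'_k=0$. Add the buffer score, if any, and the tie-breaking term to the last coordinate of $p'_k$. The scores of Section 4.1 are then
$$s(q,k)=\langle p_q,p'_k\rangle+\theta\big(|\iota(q)-\beta_k^+|\big)-\theta\big(|\iota(q)-\beta_k^-|\big).$$
This is exactly the output of $\Psi_d$ on
$$h_q=\big(p_q,\ \tfrac12\|p_q\|^2,\ \iota(q),\ \iota(q)\big),\qquad h_k=\big(p'_k,\ -\tfrac12\|p'_k\|^2,\ \beta_k^+,\ \beta_k^-\big).$$
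Omitting the last two edges shows, in the same way, that $r+1$ edges compute any dot product of dimension $r$.

For the ReLU network, expand the positive integer coordinates of $p_q$ in binary. This gives
$$\langle p_q,p'_k\rangle=\sum_i\xi_i(q)c_i(k),$$
with $O_d(\log N)$ terms and $\xi_i(q)\in\{0,1\}$. For $\xi\in\{0,1\}$ and $T\ge|c|$,
$$\xi c=\mathrm{ReLU}\big(c-T(1-\xi)\big)-\mathrm{ReLU}\big(-c-T(1-\xi)\big).$$
Each of the two remaining terms takes three units, because
$$\theta(|z|)=\mathrm{ReLU}(z+1)-2\,\mathrm{ReLU}(z)+\mathrm{ReLU}(z-1).$$

Finally, $\mathrm{ReLU}(z)=(|z|+z)/2$ turns any one-hidden-layer network into
$$\sum_{i\le S}a_i|\alpha_i(q)-\beta_i(k)|+\alpha_0(q)-\beta_0(k).$$
Adding a constant makes $\alpha_0(q)-\beta_0(k)$ nonnegative without changing any ranking. The result is a KAA with $S+1$ edges. ∎

### A.6 Details for the Rate in MRD

*Proof of Theorem 3.* **Upper bound.** The score is a sum of at most $S+1$ terms $f(\alpha(q)-\beta(k))$. Each $f$ is piecewise polynomial of degree at most $\max(\kappa,1)$, with at most $3G$ breakpoints. Put
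$$T=\Big\lfloor\frac{r}{(S+1)(\kappa+2)}\Big\rfloor.$$
If $T=0$, the claim follows from $\mathrm{RD}_2\le N^{3/2}$.

For each term, sort the keys by $\beta(k)$ and divide them into $T$ consecutive groups of size at most $\lceil N/T\rceil$. For a fixed query, the term is a polynomial in $\beta(k)$ on all but at most $6G$ groups. Replace it by zero on the exceptional groups. The modified term has rank at most $(\kappa+2)T$, so the modified score has rank at most $r$.

For each query, the number $m$ of changed scores is at most $CSGN/T$. A changed key moves by at most $N$ positions, and every other key moves by at most $m$. Since $m\le N$,
$$\mathrm{RD}_2^2\le mN^2+Nm^2\le2mN^2.$$
This proves part 1.

**Lower bound.** Put $n=C_*r$, where $C_*\ge100$ is an absolute integer constant chosen below. For large $N$, we have $n^3\le N^2$ and $2n\le N/100$.

Label the keys $i\in[N]$ periodically with the $2n$ labels $(q,\pm)$, where $q\in[n]$. Query $q$ assigns the score
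$$\frac{i}{4N}+\mathbf 1[i\text{ has label }(q,+)]-\mathbf 1[i\text{ has label }(q,-)].$$
Repeat queries to obtain $N$ of them. As in Appendix A.5, three edges or seven ReLU units compute these scores.

Call the keys labeled $(q,\pm)$ *special* for $q$. They lie within $N/100$ positions of the top or bottom of its ranking. Every other key $i$ lies within $N/100$ of position $i$.

Suppose that a matrix $R$ of rank at most $r$ achieves $\mathrm{RD}_2^2\le c_0N^3/n$ for every query, where $c_0=1/320000$. Choose an integer $i_0\in[N/3,2N/3]$ uniformly, and let
$$W=\{i_0,\dots,i_0+2n-1\}.$$
This window contains each label once.

Fix $q$, and let $\Delta_i$ be the absolute displacement of key $i$. Each key belongs to $W$ with probability at most $8n/N$. By Markov's inequality, with probability at least $3/4$,
$$\sum_{i\in W}\Delta_i^2\le(N/100)^2.\tag{8}$$

Let $g_1<\cdots<g_N$ be the sorted entries of row $q$ of $R$. Put $I=[N/10,9N/10]\cap\mathbb Z$ and $V=g_{\max I}-g_{\min I}$. Apply the weak $(1,1)$ Hardy–Littlewood maximal inequality to the increments of $g$ on $I$, which sum to $V$. It shows that all but $CN/K$ positions $p\in I$ satisfy
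$$|g_{p'}-g_p|\le\frac{KV}{N}\,|p'-p|\qquad\text{for every }p'\in I.\tag{9}$$

Take $p$ to be the target position of the first non-special key in $W$. Then $p\in I$, and each value of $p$ arises from at most three choices of $i_0$. For a large absolute constant $K$, (9) therefore holds with probability at least $3/4$.

Consequently some fixed window satisfies both (8) and (9) for $m\ge n/2$ of the queries. On pairs of these queries, let $E(q,q')$ be the entry of row $q$ of $R$ at the key of $W$ labeled $(q',+)$, minus its entry at the key labeled $(q',-)$. Then $\operatorname{rank}E\le r$.

By (8), the two special keys of $W$ remain on opposite sides of $I$. Hence $E(q,q)\ge V$. The other keys of $W$ remain in $I$, and their target positions are within $2n$ of $p$. By (9),
$$\sum_{q'\ne q}E(q,q')^2\le\frac{2K^2V^2}{N^2}\sum_{i\in W}(2n+\Delta_i)^2\le36K^2V^2.$$

Divide each row by its diagonal entry and apply (4). This gives
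$$r\ge\frac{m}{1+36K^2}\ge\frac{C_*r}{2(1+36K^2)},$$
which is impossible once $C_*>2(1+36K^2)$. Some query must therefore have $\mathrm{RD}_2^2>c_0N^3/(C_*r)$, which proves part 2. ∎
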